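\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Eloc}{\mathcal E_{\mathrm{loc}}}
\newcommand{\Epred}{\mathcal E_{\mathrm{pred}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\lead}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pt}[1]{\medskip\noindent$\bullet$ \textbf{#1}}
\allowdisplaybreaks

\title{\LARGE\bf Learning Unstable Nonlinear Systems from a\\ Single Trajectory via Local Contrasts}
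\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a nonlinear system from one trajectory when nothing is known about its stability. This is the position of a learner who has not yet found a stabilizing policy. Existing bounds for nonlinear systems become vacuous when the state grows exponentially, and least squares can be inconsistent. We assume only that the noise is standard Gaussian and that the dynamics lie in a class of Lipschitz maps of finite pseudo-dimension, such as a class of ReLU networks. We prove that a contrastive estimator recovers the local linearization of the dynamics along the trajectory with mean squared error $\widetilde{\mathcal O}(1/T)$. For plants with locally exciting features, and for leaky-ReLU recurrent networks, this gives a globally stabilizing policy from one open-loop trajectory of polynomial length. The values of the dynamics are much harder to learn than their slopes. They can always be estimated consistently, but we show that the minimax in-sample prediction error is of order exactly $1/\log\log T$.
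\end{abstract}

\section{Introduction}

Finite-sample theory for learning-based control is well developed once a stabilizing policy is available. Learning to stabilize (LTS) is the step that comes before, and its data come from a system that may diverge. Toso, Ye and Anderson \cite{toso} approach LTS for linear systems in two phases. They first estimate the left unstable subspace, and then search for a policy on it. Their first phase simulates the adjoint system, using a noiseless reset to each basis vector. Its analysis rests on a bound for explosive trajectories from \cite{sarkar}, and they identify unstable eigenvalues of geometric multiplicity above one as a source of difficulty.

That difficulty is an instance of a general one. Error bounds for dependent data typically grow with the logarithm of the size of the state. On an explosive trajectory of length $T$ this logarithm is of order $T$, and the bounds say nothing. For least squares the failure is real: it is inconsistent for $x_{t+1}=2x_t+w_t$ in the plane \cite{phillips,sarkar}. For linear systems one can at least separate the modes and study each in closed form. The plants that motivate LTS are nonlinear, and have no such decomposition. We therefore ask:

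\medskip
\noindent$\bullet$ \emph{Can a nonlinear system be learned from one trajectory with no stability assumption?}

\smallskip
\noindent$\bullet$ \emph{Which features of its dynamics can be learned from polynomially many samples?}

\smallskip
\noindent$\bullet$ \emph{Are those features enough to construct a stabilizing policy?}

\subsection{Contributions}

Let the system have dimension $d$, and let the model class consist of $L$-Lipschitz maps and have pseudo-dimension $p$.

\pt{Local dynamics at the parametric rate:} We estimate the local linearization along the trajectory with mean squared error $\widetilde{\mathcal O}(L^4d^2p/T)$ (Theorem~\ref{thm:loc}). The bound holds for every system in the class and every initial state. It involves no mixing time, no Lyapunov function and no bound on the states.

\pt{The minimax rate of prediction:} The same method has in-sample prediction error $\mathcal O(d\log(2L)/\log\log T)$ for large $T$ (Theorem~\ref{thm:upper}). Thus every such class is learnable without stability. The dependence on $T$ cannot be improved: for one fixed class in dimension seven, every estimator has error $\Omega(1/\log\log T)$ (Theorem~\ref{thm:lower}). In the worst case, accuracy $\varepsilon$ therefore costs $\widetilde{\mathcal O}(1/\varepsilon)$ samples for the slopes of the dynamics and $\exp\exp\Theta(1/\varepsilon)$ samples for their values.

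\pt{Stabilization from a diverging trajectory:} For two standard families of nonlinear plants, we recover the parameters from a noisy open-loop trajectory of polynomial length (Corollary~\ref{cor:param}). This yields a globally stabilizing policy and, for smooth plants, the left unstable subspace (Corollary~\ref{cor:stab}). No reset, adjoint system or multiplicity condition is used.

\subsection{Related Work}

\noindent$\bullet$ \textbf{Learning to stabilize:} Existing methods use large probing inputs \cite{chen}, discount annealing \cite{perdomo}, or the unstable subspace \cite{hu,zhang,toso}. These works treat linear systems, or smooth systems near an equilibrium. The subspace methods aim at a small dependence on the dimension. We accept a polynomial dependence, and treat nonlinear plants globally from passive data.

\pt{Identification of unstable linear systems:} The logarithm of the largest eigenvalue of the design already appears in the consistency condition of Lai and Wei \cite{lai}. Finite-sample results cover spectral radius at most one \cite{simchowitz,bakshi}, explosive systems whose unstable eigenvalues have geometric multiplicity one \cite{faradonbeh,sarkar}, and finite sets of models \cite{chatz}. Phillips and Magdalinos \cite{phillips} analyze the inconsistency caused by a common explosive root.

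\pt{Identification of nonlinear systems:} The results closest to ours concern recurrent networks \cite{oymak,foster,jain}, known features \cite{mania}, and general function classes \cite{ziemann,ziemanntu,kachaiev}. They assume stability, mixing or boundedness, or else their bounds depend on the growth of the state. We know of no earlier guarantee for general classes of finite pseudo-dimension that allows exponential growth.

\pt{Sources of the techniques:} Our loss is a form of conditional noise-contrastive estimation \cite{ceylan}, which is related to score matching \cite{hyvarinen}. Conditioning on some sites of a Markov field to make the others independent is Besag's coding method \cite{besag}. That different Markov processes can share their bridges is classical \cite{jamison}. Our lower bound uses the gap between the VC and online dimensions of thresholds \cite{littlestone}. It also borrows from feedback coding \cite{horstein,sk}, and must cope with the metastability of continuous decisions \cite{lamport}. Logarithmic penalties for adaptive designs are known in linear regression \cite{khamaru}.

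\subsection{Notation}

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Logarithmic factors are suppressed in $\widetilde{\mathcal O}$. The symbol $\E_g$ averages over $g$ with the data held fixed. As is customary, we leave aside the measurability of suprema and near-minimizers.

\section{Problem Formulation}

Consider the plant
\begin{equation}\label{eq:plant}
x_{t+1}=F_\star(x_t,u_t)+w_t,\qquad x_t\in\R^{d_x},\quad u_t\in\R^{d_u},
\end{equation}
where the disturbances $w_t$ and the exploratory inputs $u_t$ are independent standard Gaussian vectors. Known nonsingular covariances reduce to this case by a change of coordinates. Put $z_t=(x_t,u_t)$, $f_\star=(F_\star,0)$ and $\xi_t=(w_t,u_{t+1})$. Then \eqref{eq:plant} is a special case of
\begin{equation}\label{eq:sys}
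z_{t+1}=f_\star(z_t)+\xi_t,\qquad \xi_t\sim N(0,I_d)\ \text{ independent}.
\end{equation}
We observe $z_0,\dots,z_{T+2}$, where $z_0$ is arbitrary. The map $f_\star$ belongs to a known class $\F$.

\begin{assumption}\label{ass}
There are $L,p\ge1$ such that:
\begin{enumerate}
\item[(i)] every $f\in\F$ is $L$-Lipschitz on $\R^d$;
\item[(ii)] for any $N$ triples $(z,i,a)\in\R^d\times\{1,\dots,d\}\times\R$, the vector of indicators $\mathbf 1\{f_i(z)>a\}$ takes at most $(N+1)^p$ values as $f$ ranges over $\F$.
\end{enumerate}
\end{assumption}

By Sauer's lemma, (ii) holds when $p$ is the pseudo-dimension of the functions $(z,i)\mapsto f_i(z)$. It also holds when $p$ is the sum of the pseudo-dimensions of the coordinates. For a class that is linear in its parameters, $p$ can be taken to be their number. A ReLU network with $M$ weights and depth $D$ has pseudo-dimension $\mathcal O(MD\log M)$ per output \cite{bartlett}. The assumption allows $\|z_t\|$ to grow like $L^t$.

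\begin{definition}\label{def:err}
Let $g$ be uniform on $[-\rho,\rho]^d$, and put $\Delta=f-f_\star$. The local error at radius $\rho$ and the prediction error of $f$ are
\[
\Eloc(f)=\frac{3}{\rho^2T}\sum_{t=1}^T\E_g\|\Delta(z_t+g)-\Delta(z_t)\|^2,\qquad
\Epred(f)=\frac1T\sum_{t=1}^T\|\Delta(z_t)\|^2 .
\]
\end{definition}

If $\Delta(z)=Mz+b$, then $\Eloc(f)=\|M\|_F^2$. In general, the slope of the best affine fit to $f$ on the cube around $z$ is $J_\rho f(z)=3\rho^{-2}\E_g[f(z+g)g^\top]$. By Bessel's inequality, every constant vector $b$ satisfies
\begin{equation}\label{eq:bessel}
\|J_\rho f(z)\|_F^2\le 3\rho^{-2}\,\E_g\|f(z+g)-b\|^2 .
\end{equation}
Hence $\Eloc(f)$ bounds the average of $\|J_\rho f(z_t)-J_\rho f_\star(z_t)\|_F^2$. Both errors are measured along the observed trajectory, because there may be no stationary law, and a second trajectory may visit an unrelated region.

\lead{Goal:} Determine how small these errors can be made, uniformly over $f_\star\in\F$ and $z_0\in\R^d$.

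\section{Learning from Local Contrasts}

We perturb two consecutive states and ask the model to tell the real states from the perturbed ones. This is done on the recorded data and needs no further experiment. For $1\le t\le T$, define the energy
\begin{align*}
E_t(f;g,h)={}&\tfrac12\|z_t+g-f(z_{t-1})\|^2+\tfrac12\|z_{t+1}+h-f(z_t+g)\|^2\\
&+\tfrac12\|z_{t+2}-f(z_{t+1}+h)\|^2 .
\end{align*}
Draw $g_t,h_t$ independently and uniformly from $[-\rho,\rho]^d$. The contrastive loss is
\begin{equation}\label{eq:loss}
\Lc(f)=\sum_{t=1}^T\log\sum_{i,j\in\{0,1\}}\exp\big(E_t(f;0,0)-E_t(f;ig_t,jh_t)\big).
\end{equation}
Given $\delta\in(0,1)$, set $\Lambda=\log(100\,TdL/\delta)$ and $W=\sqrt{2d\Lambda}$. We search among the models whose residuals have a plausible size:
\[
\F_T=\Big\{f\in\F:\ \max_{0\le t\le T+1}\|z_{t+1}-f(z_t)\|\le W,\ \ \sum_{t=1}^T\|z_{t+1}-f(z_t)\|^2\le dT+4\Lambda\sqrt{dT}\Big\}.
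\]

\begin{algorithm}[h]
\caption{Learning from Local Contrasts}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $z_0,\dots,z_{T+2}$, class $\F$, radius $\rho$, confidence $\delta$
\State \textbf{Draw} the perturbations $g_t,h_t$ for $t=1,\dots,T$
\State \textbf{Output:} any $\widehat f\in\F_T$ with $\Lc(\widehat f)\le\inf_{\F_T}\Lc+1$ (any $\widehat f\in\F$ if $\F_T$ is empty)
\end{algorithmic}
\end{algorithm}

\subsection{Reduction to a Fixed Design}

Let $I$ consist of the times in $\{1,\dots,T\}$ in one residue class modulo $3$. For $t\in I$, list $z_t$ and $z_t+g_t$ in a uniformly random order as $(a_t^0,a_t^1)$. Independently, list $z_{t+1}$ and $z_{t+1}+h_t$ in a uniformly random order as $(b_t^0,b_t^1)$. Let $Y_t\in\{0,1\}^2$ give the positions of the real states. Let $\mathcal G_I$ be generated by these lists and by the states $z_s$ with $s\notin I\cup(I+1)$. For each $f$, define a $\mathcal G_I$-measurable distribution on $\{0,1\}^2$ by
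\[
P_t^f(i,j)\ \propto\ \exp\big(-\tfrac12\|a_t^i-f(z_{t-1})\|^2-\tfrac12\|b_t^j-f(a_t^i)\|^2-\tfrac12\|z_{t+2}-f(b_t^j)\|^2\big).
\]

\begin{lemma}\label{lem:fixed}
Given $\mathcal G_I$, the labels $(Y_t)_{t\in I}$ are independent, and $Y_t\sim P_t^{f_\star}$. The $t$-th term of \eqref{eq:loss} equals $-\log P_t^f(Y_t)$.
\end{lemma}

\begin{proof}
Let $\nu$ be the uniform density on $[-\rho,\rho]^d$, which is symmetric. The joint density of the labels and the variables that generate $\mathcal G_I$ is proportional to
\[
\prod_{t\in I}\nu(a_t^1-a_t^0)\,\nu(b_t^1-b_t^0)\ \prod_{s=0}^{T+1}\exp\big(-\tfrac12\|z_{s+1}-f_\star(z_s)\|^2\big),
\]
where $(z_t,z_{t+1})$ is selected from the lists by $Y_t$. The first product does not involve the labels. In the second, $Y_t$ enters only the factors $s=t-1,t,t+1$, and these triples are disjoint for different $t\in I$. This proves the first claim. The second follows from the definitions.
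\end{proof}

The loss is therefore a sum of three well-specified logistic regressions, each with a fixed design. The growth of the trajectory only moves the design points, and Assumption~\ref{ass}(ii) does not depend on where those points lie.

\subsection{Accuracy of the Learned Contrasts}

Define the error in an energy contrast, and its truncated square, by
\begin{align*}
D_t(f;g,h)&=\big[E_t(f;g,h)-E_t(f;0,0)\big]-\big[E_t(f_\star;g,h)-E_t(f_\star;0,0)\big],\\
\psi_t(f;g,h)&=\min\Big\{1,\ \max_{i,j\in\{0,1\}}D_t(f;ig,jh)^2\Big\}.
\end{align*}

\begin{lemma}\label{lem:key}
Let Assumption~\ref{ass} hold, and suppose that $L\rho\sqrt d\le\sqrt\Lambda$. With probability at least $1-\delta/2$, we have $f_\star\in\F_T$, and every $f\in\F_T$ with $\Lc(f)\le\Lc(f_\star)+1$ satisfies
\[
\sum_{t=1}^T\E_{g,h}\,\psi_t(f;g,h)\le Cp\Lambda\exp\big(30L\rho\sqrt{d\Lambda}\big).
\]
Here $g,h$ are fresh independent uniform points of $[-\rho,\rho]^d$.
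\end{lemma}

The proof is in Appendix~\ref{app:key}. Only the middle term of $E_t$ contains both $g$ and $h$. Expanding it gives an identity that isolates the local dynamics:
\begin{equation}\label{eq:mixed}
D_t(f;g,h)-D_t(f;g,0)-D_t(f;0,h)=-\langle h,\ \Delta(z_t+g)-\Delta(z_t)\rangle .
\end{equation}

\section{Sample Complexity Analysis}

\subsection{Learning the Local Dynamics}

\begin{theorem}\label{thm:loc}
Let Assumption~\ref{ass} hold, and run Algorithm~\ref{alg} with $\rho=1/(L\sqrt{d\Lambda})$. For every $T\ge1$, $f_\star\in\F$ and $z_0\in\R^d$, with probability at least $1-\delta$,
\[
\Eloc(\widehat f)\le\varepsilon_T:=\frac{CL^4d^2p\,\Lambda^3}{T}.
\]
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:key}. Let $f\in\F_T$ satisfy $\Lc(f)\le\Lc(f_\star)+1$, as $\widehat f$ does. The right side of \eqref{eq:mixed} has magnitude at most $2L\rho^2d\le1$. The left side has magnitude at most $3\max_{i,j}|D_t(f;ig,jh)|$. Their common square is thus at most $9\psi_t(f;g,h)$. Since $\E[hh^\top]=(\rho^2/3)I$, averaging gives
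\[
\Eloc(f)\le\frac{81}{\rho^4T}\sum_{t=1}^T\E_{g,h}\,\psi_t(f;g,h)\le\frac{Cp\Lambda}{\rho^4T}.\qedhere
\]
\end{proof}

The rate $1/T$ is optimal even for stable linear systems \cite{simchowitz}. We have not optimized the dependence on $d$.

\subsection{Learning the Values of the Dynamics}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, and run Algorithm~\ref{alg} with $\rho=\sqrt\Lambda/(60L\sqrt d)$. There is a $T_0$, depending only on $(d,L,p,\delta)$, such that for all $T\ge T_0$, $f_\star\in\F$ and $z_0\in\R^d$, with probability at least $1-\delta$,
\[
\Epred(\widehat f)\le\frac{17\,d\log(2L)}{\log\log T}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a class $\F$ on $\R^7$ that satisfies Assumption~\ref{ass} with absolute constants $L$ and $p$, and has the following property. For every sufficiently large $T$ and every estimator $\widehat f$, there are $f_\star\in\F$ and $z_0$ such that
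\[
\Pp\Big(\Epred(\widehat f)\ge\frac{c}{\log\log T}\Big)\ge c .
\]
The estimator may be randomized and may take values outside $\F$.
\end{theorem}

For comparison, a design that is independent of the noise allows prediction error $\widetilde{\mathcal O}(p/T)$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that removing all stability assumptions preserves consistency, but changes the worst-case sample complexity from polynomial to doubly exponential.

\lead{Proof idea:} The two bounds reflect the same time scale. Over $T$ steps, Gaussian noise probes a neighborhood of the trajectory whose radius is of order $\sqrt{\log T}$. A Lipschitz system needs order $\log\log T$ steps to amplify a unit disturbance to that size.

For the upper bound, Lemma~\ref{lem:key} forces the errors $\Delta(z_t)$ to solve the adjoint of the linearized system approximately. On a block of $k\asymp\log\log T$ steps, the linearization can be taken around a path that is known when the block begins. The errors then lie near a $d$-dimensional subspace that is independent of the noise in the block. They can absorb only $d$ of its $dk$ degrees of freedom.

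For the lower bound, we build a system that injects a hidden sign $\pm1$ once every $\mathcal O(\log\log T)$ steps. It measures the evidence that an observer has gained about this sign, and discloses just enough further information to cancel that evidence. This succeeds with constant probability. All the signs that remain hidden are tied to one global sign, which keeps the pseudo-dimension bounded. The rounding errors in the cancellations are added up and cancelled in turn, once every $\mathcal O(\log T)$ steps. In the end, two models are almost equally likely, although they disagree at order $T/\log\log T$ of the observed states. The full proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Learning to Stabilize}

We return to the plant \eqref{eq:plant}. The slow rate of Theorem~\ref{thm:lower} does not prevent stabilization when the local dynamics reveal the parameters. We consider two families, each with an unknown matrix $\Theta$ such that $\|\Theta\|\le L$. Both satisfy Assumption~\ref{ass} with $p$ equal to the number of entries of $\Theta$. We take $\rho$ as in Theorem~\ref{thm:loc}.

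\lead{(a) Locally exciting features:} Here $F(z)=\Theta\varphi(z)$. The known map $\varphi$ is $1$-Lipschitz, $\varphi(0)=0$, and for some $\alpha>0$,
\begin{equation}\label{eq:exc}
3\rho^{-2}\,\E_g\big[(\varphi(z+g)-\varphi(z))(\varphi(z+g)-\varphi(z))^\top\big]\succeq\alpha I\quad\text{for all }z .
\end{equation}
An example is $\varphi(z)=(z,\sin z,\cos z-1)/\sqrt2$, with the functions applied to each coordinate. It has $\alpha\ge c\rho^4$, and covers Euler discretizations of linearly coupled pendula.

\lead{(b) Recurrent networks:} Here $F(z)=\sigma(\Theta z)$, where $\sigma(s)=\max\{s,\zeta s\}$ acts on each coordinate and $\zeta\in(0,1]$. For this family we add to $\F_T$ the constraints
\begin{equation}\label{eq:sign}
\Big|\sum_{t=1}^T\sgn(f_i(z_t))\,\big(z_{t+1,i}-f_i(z_t)\big)\Big|\le\sqrt{2T\Lambda},\qquad i\le d_x,
\end{equation}
with the convention $\sgn0=1$.

\begin{corollary}\label{cor:param}
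With probability at least $1-\delta$, the estimate in family (a) satisfies $\|\widehat\Theta-\Theta_\star\|_F^2\le\varepsilon_T/\alpha$. In family (b), with the same probability, each row of $\widehat\Theta-\Theta_\star$ has norm at most
\[
\frac{C}{\zeta^2\rho}\sqrt{\frac\Lambda T}+C\Big(\frac{W\varepsilon_T}{\zeta^4\rho}\Big)^{1/3}.
\]
\end{corollary}

\begin{definition}
A policy $\pi$ and a function $V$ form a $(\kappa,\gamma)$-certificate for $F$ if $V$ is $\kappa$-Lipschitz, $V(0)=0$, and for all $x$,
\[
V(x)\ge\|x\|,\qquad V\big(F(x,\pi(x))\big)\le V(x)-\gamma\|(x,\pi(x))\| .
\]
\end{definition}

Under such a policy, $V(x_{t+1})\le(1-\gamma/\kappa)V(x_t)+\kappa\|w_t\|$. For $\gamma>0$, the closed loop is thus globally exponentially input-to-state stable.

\begin{corollary}\label{cor:stab}
In either family, suppose that $F_\star$ has a $(\kappa,1)$-certificate. Then the following holds with probability at least $1-\delta$, for a trajectory length polynomial in $d,p,L,\kappa,\log(1/\delta)$ and in $1/\alpha$ or $1/\zeta$. The estimate $\widehat F$ has a $(\kappa,3/4)$-certificate, and every such certificate is a $(\kappa,1/2)$-certificate for $F_\star$.

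In family (a), suppose that $\varphi$ is differentiable at $0$ and that $A=\partial_xF_\star(0)$ satisfies $\|(sI-A)^{-1}\|\le R$ for $|s|=1$. If $\|\widehat\Theta-\Theta_\star\|\le\varepsilon\le1/(2R)$, then the left unstable subspaces of $A$ and $\partial_x\widehat F(0)$ have the same dimension, and their orthogonal projectors differ by at most $2R^2\varepsilon$ in norm.
\end{corollary}

\section{Conclusions and Future Work}

A Lipschitz system from a class of finite pseudo-dimension can be learned from one trajectory, whatever its stability properties. Its local dynamics can be learned at the parametric rate, which suffices to stabilize two standard families of nonlinear plants. Its values can be learned at the rate $1/\log\log T$, and in general no faster.

These are statistical results. Algorithm~\ref{alg} solves a nonconvex problem, and we give no bound on its running time. We use exact state measurements and Gaussian noise of known covariance, and we do not limit the growth of the state during the experiment. Natural next steps are efficient implementations, other noise laws, and a description of the classes that admit polynomial prediction rates.

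\appendix

\section{Appendix Roadmap}

Appendix~\ref{app:aux} collects standard tools. Appendix~\ref{app:key} proves Lemma~\ref{lem:key}. Appendices~\ref{app:upper} and~\ref{app:lower} prove Theorems~\ref{thm:upper} and~\ref{thm:lower}, and Appendix~\ref{app:cor} proves the corollaries.

\section{Auxiliary Results}\label{app:aux}

We use the tail bound $\Pp(|N(0,1)|>\sqrt{2x})\le2e^{-x}$, and the bound $\Pp(\chi^2_m>m+2\sqrt{mx}+2x)\le e^{-x}$ from \cite{laurent}.

\begin{lemma}\label{lem:cover}
Fix $N$ points of $\R^d$ and $B\ge\eta>0$. The functions $f\in\F$ with $\|f-f_\star\|\le B$ at these points can be split into at most $(6Nd^{3/2}B/\eta)^p$ cells, such that two functions in one cell differ by at most $\eta$ at each point.
\end{lemma}

\begin{proof}
At each point $z$ and coordinate $i$, use the thresholds $f_{\star,i}(z)+j\eta/\sqrt d$ for integers $|j|\le B\sqrt d/\eta+1$. Group the functions by their indicator vectors, and apply Assumption~\ref{ass}(ii).
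\end{proof}

\begin{lemma}\label{lem:wrap}
A Gaussian variable with standard deviation at least $s$ lies within $\eta$ of $\Z+\frac12$ with probability at most $2\eta(1+1/s)$.
\end{lemma}

\begin{proof}
A unimodal density $\phi$ satisfies $\sum_{j\in\Z}\phi(x+j)\le1+\max\phi$. Integrate this over an interval of length $2\eta$.
\end{proof}

\section{Accuracy of the Learned Contrasts}\label{app:key}

We prove Lemma~\ref{lem:key}. Put $r=\rho\sqrt d$. Every perturbation has norm at most $r$, and $Lr\le\sqrt\Lambda\le W$. The event $\mathcal A=\{f_\star\in\F_T\}$ depends only on the trajectory. It fails with probability at most $(2d(T+2)+1)e^{-\Lambda}$.

\lead{Step 1: Discretization.} On $\mathcal A$, each $f\in\F_T$ satisfies $\|\Delta(z_s)\|\le2W$ for $s\le T+1$. Hence $\|\Delta\|\le4W$ within distance $r$ of these states.

On $\mathcal A$, consider any $f$ with $\|\Delta\|\le4W$ at the points where an energy evaluates it. Each of the three residuals in that energy has norm at most $W+2Lr+4W\le7W$. If two such functions differ by at most $\eta$ at those points, their energies differ by at most $21W\eta$. Take $\eta=1/(CWT)$. For any $\mathcal O(T)$ points, Lemma~\ref{lem:cover} then gives at most $e^{Cp\Lambda}$ cells. Within a cell, each $\log P_t^f(i,j)$ and each $\psi_t$ that is evaluated at these points varies by at most $1/T$.

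\lead{Step 2: A Hellinger bound.} We apply the usual argument for maximum likelihood \cite{geer}, conditionally on $\mathcal G_I$. Let $\F_I$ consist of the $f\in\F$ with $\|\Delta\|\le4W$ at $z_{t-1},a_t^0,a_t^1,b_t^0,b_t^1$ for all $t\in I$. This class, its cells, and one representative of each cell are all determined by $\mathcal G_I$. On $\mathcal A$, it contains $\F_T$.

Let $\Lc_I$ be the part of \eqref{eq:loss} with $t\in I$, and put
\[
\mathcal H_t(f)=1-\sum_{i,j}\sqrt{P_t^f(i,j)P_t^{f_\star}(i,j)} .
\]
By Lemma~\ref{lem:fixed}, each representative satisfies
\[
\E\big[e^{-(\Lc_I(f)-\Lc_I(f_\star))/2}\,\big|\,\mathcal G_I\big]=\prod_{t\in I}(1-\mathcal H_t(f))\le e^{-\sum_{t\in I}\mathcal H_t(f)} .
\]
By Markov's inequality and a union bound, except with probability $e^{-\Lambda}$, all representatives satisfy
\[
\sum_{t\in I}\mathcal H_t(f)\le\tfrac12\big(\Lc_I(f)-\Lc_I(f_\star)\big)+Cp\Lambda .
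\]
On $\mathcal A$, Step 1 extends this to all of $\F_I$, with a larger constant. Adding the three residue classes gives
\begin{equation}\label{eq:hell}
\sum_{t=1}^T\mathcal H_t(f)\le Cp\Lambda\qquad\text{for all }f\in\F_T\text{ with }\Lc(f)\le\Lc(f_\star)+1 .
\end{equation}

\lead{Step 3: From probabilities to energies.} For the true model,
\[
E_t(f_\star;ig_t,jh_t)-E_t(f_\star;0,0)=\sum_{s=t-1}^{t+1}\big(\langle\xi_s,v_s\rangle+\tfrac12\|v_s\|^2\big),
\]
where
\[
v_{t-1}=ig_t,\quad v_t=jh_t+f_\star(z_t)-f_\star(z_t+ig_t),\quad v_{t+1}=f_\star(z_{t+1})-f_\star(z_{t+1}+jh_t).
\]
Each $v_s$ has norm at most $2Lr$ and is independent of $\xi_s$. Except with probability $18Te^{-\Lambda}$, all these inner products are therefore at most $2Lr\sqrt{2\Lambda}$ in magnitude. All the true energy contrasts are then at most $\beta=15Lr\sqrt\Lambda$ in magnitude, and $P_t^{f_\star}(i,j)\ge e^{-2\beta}/4$.

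Write $\ell_{ij}=\log(P_t^f(i,j)/P_t^{f_\star}(i,j))$. Each $D_t(f;ig_t,jh_t)$ is a difference of two of these numbers. So some $|\ell_{ij}|$ is at least $\frac12\sqrt{\psi_t}$, where $\psi_t=\psi_t(f;g_t,h_t)$. Since $1-e^{-x/4}\ge x/5$ on $[0,1]$,
\begin{equation}\label{eq:psi}
\mathcal H_t(f)=\frac12\sum_{i,j}P_t^{f_\star}(i,j)\big(e^{\ell_{ij}/2}-1\big)^2\ge\frac{e^{-2\beta}}{200}\,\psi_t .
\end{equation}

\lead{Step 4: Averaging over the perturbations.} Now condition on a trajectory in $\mathcal A$. This fixes $\F_T$ and leaves the pairs $(g_t,h_t)$ independent. We use an offset symmetrization, as in \cite{liang}. Let $\psi_t'$ be $\psi_t$ evaluated at an independent copy of $(g_t,h_t)$, and let $\epsilon_t$ be independent uniform signs. Jensen's inequality and the exchange of the two copies give
\[
\E\sup_{f\in\F_T}\exp\Big(\frac12\sum_t(\E\psi_t-3\psi_t)\Big)
\le\E\sup_{f\in\F_T}\exp\sum_t\Big(\epsilon_t(\psi_t'-\psi_t)-\frac{\psi_t+\psi_t'}2\Big).
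\]
For fixed $f$ and fixed perturbations, the mean over the signs is at most one. This follows from $\cosh x\le e^{x^2/2}$ and $(\psi_t'-\psi_t)^2\le\psi_t+\psi_t'$. Step 1, applied to both sets of perturbations, bounds the right side by $e^{Cp\Lambda}$. Except with probability $e^{-\Lambda}$, we conclude that
\[
\sum_t\E_{g,h}\,\psi_t(f;g,h)\le3\sum_t\psi_t(f;g_t,h_t)+Cp\Lambda\qquad\text{for all }f\in\F_T .
\]
Together with \eqref{eq:hell} and \eqref{eq:psi}, this is the claimed bound. The total failure probability is at most $29dTe^{-\Lambda}\le\delta/2$. \qed

\section{Upper Bound on the Prediction Error}\label{app:upper}

We prove Theorem~\ref{thm:upper}. All asymptotic notation refers to $T\to\infty$ with $(d,L,p,\delta)$ fixed, and is uniform in $\F$, $f_\star$ and $z_0$. Note that $\rho$ and $W$ are of order $\sqrt{\log T}$. Put $\Delta=\widehat f-f_\star$ and $\Delta_t=\Delta(z_t)$. Statements about $\widehat f$ are made on the event of Lemma~\ref{lem:key}.

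\lead{Step 1: An approximate adjoint equation.} Our choice of $\rho$ makes the exponential factor in Lemma~\ref{lem:key} equal to $e^{\Lambda/2}=\mathcal O(\sqrt T)$. Step 1 of Appendix~\ref{app:key} gives $|D_t|\le CW^2$, so removing the truncation in $\psi_t$ costs only a polylogarithmic factor. Using also \eqref{eq:mixed}, we obtain
\begin{equation}\label{eq:small}
\sum_t\E_gD_t(\widehat f;g,0)^2+\sum_t\E_g\|\Delta(z_t+g)-\Delta_t\|^2\le T^{1/2+o(1)} .
\end{equation}
Define
\[
Q_t(y)=\langle f_\star(y)-f_\star(z_t),\Delta_t\rangle-\langle y-z_t,\Delta_{t-1}\rangle .
\]
With $v=f_\star(z_t+g)-f_\star(z_t)$ and $e=\Delta(z_t+g)-\Delta_t$, expanding the squares gives
\[
D_t(\widehat f;g,0)=Q_t(z_t+g)-\langle e,\ \xi_t-v-\Delta_t\rangle+\tfrac12\|e\|^2 .
\]
The last two terms are at most $CW\|e\|$ in magnitude. Hence \eqref{eq:small} implies
\begin{equation}\label{eq:Q}
\sum_t\E_g\,Q_t(z_t+g)^2\le T^{1/2+o(1)} .
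\end{equation}

\lead{Step 2: Predictable subspaces.} Let $k=\lfloor\log\log T/(4\log(2L))\rfloor$, so that $(2L)^k\le(\log T)^{1/4}$. Split $\{1,\dots,T\}$ into consecutive blocks of length $k$, the last of which may be shorter. On a block $\{s,\dots,s'\}$, define
\[
\bar z_s=z_s,\qquad \bar z_{t+1}=f_\star(\bar z_t),\qquad J_t=J_{\rho/2}f_\star(\bar z_t).
\]
By \eqref{eq:bessel}, $\|J_t\|\le L\sqrt d$. The subspace
\[
\mathcal V_s=\big\{(a_s,\dots,a_{s'}):\ a_{t-1}=J_t^\top a_t\ \text{ for }s<t\le s'\big\}
\]
has dimension $d$ and depends on the data only through $z_s$. Let $\Pi$ be the orthogonal projector of $\R^{dT}$ onto the direct sum of these subspaces, and let $\boldsymbol\xi=(\xi_1,\dots,\xi_T)$. The noise in a block is independent of $z_0,\dots,z_s$. Therefore $\|\Pi\boldsymbol\xi\|^2$ is chi-squared with $d\lceil T/k\rceil$ degrees of freedom.

Call a block good if all its noise vectors have norm at most $(\log T)^{1/8}$, and bad otherwise. On a good block, for large $T$,
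\[
\|z_t-\bar z_t\|\le(2L)^k(\log T)^{1/8}\le(\log T)^{3/8}\le\rho/2 .
\]
The cube of half-width $\rho/2$ around $\bar z_t$ is then contained in the cube of half-width $\rho$ around $z_t$. Since $J_{\rho/2}Q_t(\bar z_t)=(J_t^\top\Delta_t-\Delta_{t-1})^\top$, inequality \eqref{eq:bessel} gives
\[
\|J_t^\top\Delta_t-\Delta_{t-1}\|^2\le12\cdot2^d\rho^{-2}\,\E_gQ_t(z_t+g)^2 .
\]
Compare $(\Delta_s,\dots,\Delta_{s'})$ with the element of $\mathcal V_s$ that has $a_{s'}=\Delta_{s'}$. The backward recursion multiplies the Euclidean norm of these defects by at most $k(L\sqrt d)^k=T^{o(1)}$. Let $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_T)$, and let subscripts denote restriction to the good or bad blocks. By \eqref{eq:Q},
\begin{equation}\label{eq:near}
\|(I-\Pi)\boldsymbol\Delta_{\rm good}\|\le T^{1/4+o(1)} .
\end{equation}

\lead{Step 3: The residual constraint.} A block is bad with probability at most $k\,\Pp(\|\xi_1\|>(\log T)^{1/8})=o(k^{-2})$. By the Cauchy--Schwarz inequality, $\E\|\boldsymbol\xi_{\rm bad}\|^2=o(T/k)$. Thus, with probability $1-o(1)$,
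\[
\|\Pi\boldsymbol\xi\|+\|\boldsymbol\xi_{\rm bad}\|\le(1+o(1))\sqrt{dT/k},\qquad \big|\|\boldsymbol\xi\|^2-dT\big|\le T^{2/3}.
\]
Since $\widehat f\in\F_T$, we have $\|\boldsymbol\xi-\boldsymbol\Delta\|^2\le dT+4\Lambda\sqrt{dT}$. Expanding the square and using \eqref{eq:near},
\[
\|\boldsymbol\Delta\|^2\le2\langle\boldsymbol\Delta,\boldsymbol\xi\rangle+2T^{2/3}
\le2\|\boldsymbol\Delta\|\big(\|\Pi\boldsymbol\xi\|+\|\boldsymbol\xi_{\rm bad}\|\big)+T^{3/4+o(1)} .
\]
It follows that
\[
\Epred(\widehat f)\le(4+o(1))\frac dk=(16+o(1))\frac{d\log(2L)}{\log\log T},
\]
except with probability $\delta/2+o(1)$. \qed

\section{Lower Bound on the Prediction Error}\label{app:lower}

We prove Theorem~\ref{thm:lower}. For each large $T$, we build a finite family of time-varying systems on $\R^6$, together with a prior. A seventh coordinate then serves as a clock. Put
\[
\lambda=\lceil\log_2T\rceil,\qquad k=\lfloor\lambda/\log_2\lambda\rfloor,\qquad n=\lfloor c_0T/\lambda\rfloor,
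\]
where $c_0$ is a small absolute constant. The system runs through $n$ blocks of $k$ rounds each.

\subsection{Hypotheses and Symbols}

A \emph{masked bit} of resolution $\nu$ is a pair $(\theta,m)\in\{\pm1\}\times\{0,\dots,10\nu\}$, drawn with probability proportional to $e^{-m/\nu}$. For an integer $q$, its \emph{$q$-flip} is $(-\theta,m-2\theta q)$. The flip is \emph{admissible} if $0\le m-2\theta q\le10\nu$. We use three facts.
\begin{itemize}
\item An admissible $q$-flip is its own inverse and preserves $m-\theta q$.
\item It multiplies the prior probability by $e^{2\theta q/\nu}$.
\item The event $4\nu\le m\le6\nu$ has probability at least $c$. On it, every flip with $|q|\le2\nu$ is admissible.
\end{itemize}

A hypothesis is a list $\omega=(\epsilon,\omega_1,\dots,\omega_n)$, where
\[
\omega_i=(\theta_{i0},\ \theta_{i1},m_{i1},\ \dots,\ \theta_{ik},m_{ik},\ m_{i0}).
\]
Under the prior $\mu$, the entry $\epsilon$ is a uniform sign. The pair $(\theta_{i0},m_{i0})$ is a masked bit of resolution $T$, and $(\theta_{ij},m_{ij})$ is one of resolution $\lambda$ for $j\ge1$. All of these are independent. We order hypotheses lexicographically, with the entries in the displayed order.

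The \emph{inner symbol} of round $j$ in block $i$, at an integer $q$, is
\[
(\mathrm{keep},\ q,\ \theta_{ij}\theta_{i0},\ m_{ij}-\theta_{ij}q)
\]
if the $q$-flip of $(\theta_{ij},m_{ij})$ is admissible. Otherwise it is $(\mathrm{drop},\theta_{ij},m_{ij})$. A string of symbols is \emph{consistent} with a hypothesis if each drop symbol lists the true entries, and each keep symbol is the one that the hypothesis produces from the arguments recorded in it.

The \emph{outer symbol} of block $i$ depends on a string $v$, an integer alarm value, and an integer $q$. It is
\[
(\mathrm{keep},\ v,\ q,\ \theta_{i0}\epsilon,\ m_{i0}-\theta_{i0}q)
\]
if the alarm is zero, $v$ is a string of $k$ inner symbols consistent with $\omega_i$, and the $q$-flip of $(\theta_{i0},m_{i0})$ is admissible. Otherwise it is $(\mathrm{drop},\omega_i)$. Consistency of outer strings is defined as above, with zero alarm for the keep symbols. These definitions imply the following property.

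\begin{itemize}
\item[(P)] Given $\theta_{i0}$, a consistent string of $j$ inner symbols determines the masked bits of rounds $1,\dots,j$. Given $\epsilon$, a consistent string of $i$ outer symbols determines $\omega_1,\dots,\omega_i$.
\end{itemize}

Number the inner symbols lexicographically by $1,\dots,b_1-1$, and the outer symbols by $1,\dots,b_2-1$. Then $b_1=\mathcal O(\lambda^2)$ and $b_2\le\lambda^{\mathcal O(k)}T^2=T^{\mathcal O(1)}$. We identify strings with integers written in base $b_1$ or $b_2$. The empty string is $0$.

\subsection{The Dynamics}

Let $[x]$ be the integer nearest to $x$. Let $\langle x\rangle_\eta$ be the continuous function that equals $[x]$ when $\dist(x,\Z+\frac12)\ge\eta$ and is linear on the remaining intervals. Put
\[
\chi(x)=\min\{1,\ 2-4\dist(x,\Z)\},
\]
and let $\clip_M$ truncate each coordinate to $[-M,M]$. Since $\chi$ vanishes at half-integers, the function $\chi(x)\phi([x])$ is $4\|\phi\|_\infty$-Lipschitz for any $\phi:\Z\to\R$. The same device works in several variables.

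There are six registers. The register $\mathsf Y$ receives the hidden sign of a round, $\mathsf Q$ holds a rounded value, and $\mathsf S$ sums the rounding errors. The register $\mathsf N$ is the alarm, and $\mathsf V$ and $\mathsf H$ store the inner and outer strings. Each register has a deterministic, time-dependent \emph{scale} $R\ge1$. The corresponding state coordinate is $R$ times the content of the register. Initially all contents are zero and all scales equal $P=\lambda^5$.

There are two kinds of time steps. An \emph{idle step} preserves the contents and doubles all scales, so its state map is $z\mapsto2z$. An \emph{instruction} applies a map to the contents and resets all scales to $P$, with one exception stated below. The noise is added after either kind of step.

In block $i$, let $G_2=\chi(\mathsf H)$ if $[\mathsf H]$ is a string of $i-1$ outer symbols consistent with $\omega$. Otherwise let $G_2=0$. In round $j$, let $G_1=G_2\chi(\mathsf V)$ if $[\mathsf V]$ is a string of $j-1$ inner symbols consistent with $\omega_i$. Otherwise let $G_1=0$. Block $i$ executes I0, then I1--I3 for each $j=1,\dots,k$, and then I4 and I5. All right sides use the contents before the step.

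\begin{enumerate}
\item[I0.] $\mathsf S,\mathsf N,\mathsf V\leftarrow0$.
\item[I1.] $\mathsf Y\leftarrow0$. The scale of $\mathsf Y$ is set to $1$ instead of $P$.
\item[I2.] $\mathsf Q\leftarrow\langle\lambda\mathsf Y\rangle_{\lambda^{-2}}$.
\item[I3.] Let $a$ be the inner symbol at $q=[\mathsf Q]$. Let $s=\theta_{ij}\theta_{i0}$ if it is a keep symbol, and $s=0$ otherwise. Set
\begin{gather*}
\mathsf N\leftarrow\mathsf N+\dist(\mathsf Q,\Z),\qquad
\mathsf V\leftarrow b_1\langle\mathsf V\rangle_{1/4}+G_1\chi(\mathsf Q)\,a,\\
\mathsf S\leftarrow\mathsf S+G_1\chi(\mathsf Q)\,s\,\clip_1(\mathsf Y-q/\lambda).
\end{gather*}
\item[I4.] $\mathsf Q\leftarrow\langle T\mathsf S\rangle_{T^{-2}}$, \ $\mathsf V\leftarrow\langle\mathsf V\rangle_{T^{-2}}$, \ $\mathsf N\leftarrow\langle10\mathsf N\rangle_{T^{-2}}$.
\item[I5.] Let $a$ be the outer symbol at $v=[\mathsf V]$, alarm $[\mathsf N]$ and $q=[\mathsf Q]$. Set
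\[
\mathsf H\leftarrow b_2\langle\mathsf H\rangle_{1/4}+G_2\chi(\mathsf V)\chi(\mathsf N)\chi(\mathsf Q)\,a .
\]
\end{enumerate}

We also add two \emph{drifts} to the state. Below, $R$ is the scale of the register after the step.
\begin{itemize}
\item From I1 up to, but not including, I3, add $G_1\theta_{ij}/R$ to the coordinate of $\mathsf Y$ at every step.
\item From I0 up to, but not including, I4, add $G_2\theta_{i0}/R$ to the coordinate of $\mathsf S$ at every step.
\end{itemize}

As maps of the contents, I0--I3 are $\lambda^{\mathcal O(1)}$-Lipschitz, and I4--I5 are $T^{\mathcal O(1)}$-Lipschitz, uniformly in $\omega$. Before each instruction, we insert enough idle steps to make every scale at least $P$ times this Lipschitz bound. This takes $\mathcal O(\log\lambda)$ steps before I0--I3, and $\mathcal O(\lambda)$ steps before I4--I5. Each instruction is then $1$-Lipschitz as a map of the state. With the drifts included, every state map $F_t^\omega$ is $\mathcal O(1)$-Lipschitz.

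A block lasts $\mathcal O(k\log\lambda+\lambda)=\mathcal O(\lambda)$ steps. For small $c_0$, all blocks therefore end before time $T$. After that, let $F_t^\omega$ be the identity.

\subsection{Verifying Assumption~\ref{ass}}

Let $\mathcal A_1$ be the event that every noise coordinate up to time $T+1$ has magnitude at most $\lambda$. It has probability $1-o(1)$. Choose $M\ge4(T+2)\lambda$ so large that, on $\mathcal A_1$, all coordinates of $F_t^\omega$ along the trajectory are at most $M-2$ in magnitude, for every $\omega$. For $(y,z)\in\R\times\R^6$, put $t=[(y-y_T)/M]$ and
\[
f^\omega(y,z)=(y,0)+\chi\Big(\frac{y-y_T}{M}\Big)\big(M,\ \clip_MF_t^\omega(z)\big)\quad\text{if }0\le t\le T+1 .
\]
Otherwise put $f^\omega(y,z)=(y,0)$. These time-invariant maps are $\mathcal O(1)$-Lipschitz. Started from $(y_T,0)$, they reproduce the time-varying system on $\mathcal A_1$. Choose the offsets $y_T$ so that different horizons use disjoint ranges of $y$. Let $\F$ be the union of all the families, ordered first by $T$ and then by $\omega$.

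Fix a point and an output coordinate. We claim that the output, as a function of the hypothesis, is monotone on each of $\mathcal O(1)$ intervals that partition this order. Only one horizon, block and step are relevant at the point. By (P), the hypotheses consistent with $[\mathsf H]$ form at most two intervals, and the output is constant outside them. Each of these intervals splits into two on which $\theta_{i0}$ is constant.

During a round, the hypotheses that are also consistent with $[\mathsf V]$ form at most four intervals. Split each one according to $\theta_{ij}$, and then according to admissibility, which is an interval condition on $m_{ij}$. On every resulting piece, $s$ and the drifts are constant, and $a$ is monotone. At I5, the keep symbols occur on at most four intervals, where $a$ is monotone in $m_{i0}$. On the remaining pieces, $a$ is monotone in $\omega_i$. Clipping and multiplication by a constant preserve monotonicity, so the claim follows.

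Each set $\{f:f_i(y,z)>b\}$ is thus a union of $\mathcal O(1)$ intervals. Any $N$ such sets produce at most $CN+1\le(N+1)^C$ indicator vectors. This verifies Assumption~\ref{ass}.

\subsection{Typical Trajectories}

Draw $\omega\sim\mu$. We compute probabilities for the time-varying system, which agrees with $f^\omega$ on $\mathcal A_1$.

On $\mathcal A_1$, between one instruction and the next, noise and drift change a register that starts at scale $P$ by at most $2(\lambda+1)/P\le\lambda^{-3}$. A block has $3k+3\le\lambda$ instructions, so these changes total at most $\lambda^{-2}$ per block.

Let $\mathcal A_2$ be the event that all three roundings in I4 return integers in every block. Condition on the state before the preceding I3, and on the noise in the other registers. Each argument in I4 is then Gaussian, with standard deviation at least $1/P$. By Lemma~\ref{lem:wrap}, $\mathcal A_2$ fails with probability at most $6nT^{-2}(1+P)=o(1)$.

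Put $\mathcal A=\mathcal A_1\cap\mathcal A_2$. On $\mathcal A$, induction over the blocks shows that $G_2=1$ throughout, and that each I5 appends to $[\mathsf H]$ an outer symbol consistent with $\omega$. This holds even if a rounding in I2 has failed. Call a block \emph{kept} if its outer symbol is a keep symbol.

In a kept block the alarm is zero, so $|\mathsf N|\le1/20$ just before I4. Hence every I3 in that block had $\dist(\mathsf Q,\Z)\le1/20+\lambda^{-2}<1/4$. Induction over the rounds shows that $G_1=\chi(\mathsf Q)=1$ wherever they were used, and that $[\mathsf V]$ recorded the inner symbols correctly. Let $Y_j$ and $q_j$ be the values of $\mathsf Y$ and $[\mathsf Q]$ read by I3 in round $j$. Then $|Y_j-q_j/\lambda|\le2/\lambda$, so the clipping in I3 was inactive.

Call a round \emph{kept} if its block is kept and its inner symbol is a keep symbol. Let $K$ be the number of kept rounds. Fix $i$ and $j$, and consider two events.
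\begin{enumerate}
\item[(1)] Every I2 in block $i$ returns an integer. Given the past and the noise in the other registers, each argument $\lambda\mathsf Y$ is Gaussian with standard deviation at least $\lambda$. By Lemma~\ref{lem:wrap}, this event fails with probability at most $4k\lambda^{-2}=o(1)$.
\item[(2)] We have $m_{ij}\in[4\lambda,6\lambda]$ and $m_{i0}\in[4T,6T]$, and the noise adds at most $1/2$ in magnitude to $\mathsf Y$ between I1 and I2 of round $j$. These three conditions are independent, and each has probability at least $c$.
\end{enumerate}
Suppose that $\mathcal A$, (1) and (2) hold. Then $|\mathsf N|\le2\lambda^{-2}$ before I4, so the alarm is zero and the inner string is consistent. Also $|\mathsf S|\le2k/\lambda+\lambda^{-2}\le1$, so the outer flip is admissible. The drift adds at most $\sum_{l\ge0}4^{-l}=4/3$ to $|\mathsf Y|$ before I2. Hence $|q_j|\le2\lambda$, and the inner flip is admissible too. The round is therefore kept.

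This gives $\E[K\mathbf 1_{\mathcal A}]\ge2c_1nk$ for an absolute constant $c_1>0$. Since $K\le nk$, the event
\[
\mathcal B=\mathcal A\cap\{K\ge c_1nk\}
\]
has probability at least $c_1$.

\subsection{An Almost Equally Likely Alternative}

Fix a hypothesis and a trajectory in $\mathcal B$. Define $\omega'$ as follows. Change the sign of $\epsilon$. Apply the recorded $q$-flip to $(\theta_{i0},m_{i0})$ in each kept block, and to $(\theta_{ij},m_{ij})$ in each kept round. Leave all other entries unchanged.

These changes preserve every outer symbol, and every inner symbol of a kept block. By (P), $\omega$ and $\omega'$ are the only two hypotheses consistent with the outer string stored by the last I5. For a fixed trajectory, the map $\omega\mapsto\omega'$ is therefore injective.

We compare the two state maps along the trajectory. In a block that is not kept, $\omega_i'=\omega_i$ and both hypotheses have $G_2=1$. The maps agree there, since $\epsilon$ enters only the keep symbols. In a kept block, the two hypotheses have the same gates, the same symbols and the same coefficients $s$. Their maps differ only in the signs of the drift on $\mathsf S$, and of the drift on $\mathsf Y$ in kept rounds.

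Consider one step and one register with drift $\theta/R$. Let $\iota$ be the change in its content due to the drift and the noise together. Reversing the drift changes the log-likelihood by
\[
-\tfrac12(R\iota+\theta/R)^2+\tfrac12(R\iota-\theta/R)^2=-2\theta\iota .
\]
Fix a kept block $i$, and let $S$ be the value of $\mathsf S$ read by I4. In what follows, sums over $j$ run over the kept rounds of this block. The increments $\iota$ of $\mathsf Y$ in round $j$ add up to $Y_j$. Those of $\mathsf S$ add up to $S-\sum_j\theta_{ij}\theta_{i0}(Y_j-q_j/\lambda)$. The block therefore changes the log-likelihood by
\[
-2\sum_j\theta_{ij}Y_j-2\theta_{i0}\Big(S-\sum_j\theta_{ij}\theta_{i0}\Big(Y_j-\frac{q_j}{\lambda}\Big)\Big)
=-2\theta_{i0}S-\frac2\lambda\sum_j\theta_{ij}q_j .
\]
Its flips change the logarithm of the prior by
\[
\frac2\lambda\sum_j\theta_{ij}q_j+\frac2T\,\theta_{i0}[TS] .
\]
The sum of the two changes is $2\theta_{i0}([TS]/T-S)$, which has magnitude at most $1/T$. Let $p_\omega$ denote the density of the trajectory under $f^\omega$. Summing over the blocks, on $\mathcal B$ we obtain
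\begin{equation}\label{eq:swap}
\mu(\omega')\,p_{\omega'}\ge e^{-n/T}\mu(\omega)\,p_\omega\ge\tfrac12\,\mu(\omega)\,p_\omega .
\end{equation}

At the I1 step of each kept round, the two drifts on $\mathsf Y$ differ by $2$. Writing $z_t$ for the full state in $\R^7$, we have
\[
\sum_{t=1}^T\|f^\omega(z_t)-f^{\omega'}(z_t)\|^2\ge4K\ge4c_1nk .
\]
Say that an estimator \emph{fails} for $\omega$ if $\sum_{t=1}^T\|\widehat f(z_t)-f^\omega(z_t)\|^2\ge c_1nk$. On $\mathcal B$, the triangle inequality shows that it fails for at least one of $\omega$ and $\omega'$. Condition on its internal randomness. By \eqref{eq:swap} and injectivity,
\[
\Pp(\mathcal B,\ \text{no failure})\le2\,\Pp(\text{failure}).
\]
Hence $\Pp(\text{failure})\ge\Pp(\mathcal B)/3\ge c_1/3$ under the prior, and therefore also for some fixed $\omega$. Finally, $nk/T\ge c/\log\log T$. \qed

\section{Parameter Recovery and Stabilization}\label{app:cor}

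\begin{proof}[Proof of Corollary~\ref{cor:param}]
In family (a), condition \eqref{eq:exc} gives $\Eloc(\widehat f)\ge\alpha\|\widehat\Theta-\Theta_\star\|_F^2$, and Theorem~\ref{thm:loc} applies.

We also verify the trigonometric example. Let $s$ be uniform on $[-\rho,\rho]$. The covariance matrix of
\[
\big(s/\rho,\ (\cos s-1)/\rho^2,\ (\sin s-s)/\rho^3\big)
\]
extends continuously to $\rho\in[0,1]$ and is positive definite there. Hence the variance of $a_1s+a_2\sin s+a_3\cos s$ is at least $c\rho^6\|a\|^2$. A shift of $s$ only rotates $(a_2,a_3)$ and adds a constant. Since the coordinates of $g$ are independent, $\alpha\ge c\rho^4$.

In family (b), each sum in \eqref{eq:sign} has law $N(0,T)$ when $f=f_\star$. So $f_\star$ meets the added constraints except with probability $2de^{-\Lambda}\le\delta/2$. The proof of Theorem~\ref{thm:loc} then still gives $\Eloc(\widehat f)\le\varepsilon_T$.

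Fix a row $a$ of $\Theta_\star$ and its estimate $a'$. Put $e=\|a'-a\|$, $\varsigma=\rho/\sqrt3$, $s_t=a^\top z_t$ and $s_t'=a'^\top z_t$. Define
\[
\Delta_t=\sigma(s_t')-\sigma(s_t),\qquad \phi_t(g)=\sigma(s_t'+a'^\top g)-\sigma(s_t+a^\top g)-\Delta_t .
\]
Let $\tau=\zeta^2\varsigma e/4\le1$. Call $t$ \emph{informative} if $\sgn s_t=\sgn s_t'$ or $|\Delta_t|\le\tau$. We claim that $\|\phi_t\|_{L^2}\ge\zeta\varsigma e/2$ at such times.

Suppose first that the signs agree. If $a^\top g$ and $a'^\top g$ have opposite signs, so do the two increments of $\sigma$. If they have the same sign, one of $\pm g$ moves both arguments away from the kink, where the slopes agree. In both cases
\[
\max\{|\phi_t(g)|,|\phi_t(-g)|\}\ge\zeta|(a'-a)^\top g|,
\]
and the claim follows from the symmetry of $g$. Suppose next that the signs differ and $|\Delta_t|\le\tau$. Then $|s_t|+|s_t'|\le\tau/\zeta$. So $\phi_t(g)$ is within $2\tau/\zeta$ of $\sigma(a'^\top g)-\sigma(a^\top g)$, whose $L^2$ norm is at least $\zeta\varsigma e$. This proves the claim.

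Let $\beta$ be the fraction of informative times. The claim gives $\beta\zeta^2e^2/4\le\varepsilon_T$. Now add the sums in \eqref{eq:sign} for $\widehat f$ and for $f_\star$. The total is at least $-2\sqrt{2T\Lambda}$. A time with opposite signs contributes exactly $-|\Delta_t|$, and any other time contributes at most $2W$. Therefore
\[
(1-\beta)\tau\le2W\beta+3\sqrt{\Lambda/T},\qquad\text{and so}\qquad \tau\le3W\beta+3\sqrt{\Lambda/T}.
\]
Either $\tau\le6\sqrt{\Lambda/T}$ or $\beta\ge\tau/(6W)$. In the first case, $e\le24\sqrt{\Lambda/T}/(\zeta^2\varsigma)$. In the second, $e^3\le96W\varepsilon_T/(\zeta^4\varsigma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stab}]
In both families, $\|\widehat F(z)-F_\star(z)\|\le\|\widehat\Theta-\Theta_\star\|\,\|z\|$. By Corollary~\ref{cor:param}, a trajectory of polynomial length makes $\|\widehat\Theta-\Theta_\star\|\le1/(4\kappa)$. Every $\kappa$-Lipschitz $V$ then satisfies
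\[
|V(\widehat F(z))-V(F_\star(z))|\le\|z\|/4 .
\]
So a $(\kappa,\gamma)$-certificate for either map is a $(\kappa,\gamma-\frac14)$-certificate for the other. Applying this twice proves the first statement.

For the second, let $\widehat A=\partial_x\widehat F(0)$, so that $\|\widehat A-A\|\le\varepsilon$. Every matrix on the segment from $A$ to $\widehat A$ has resolvent at most $2R$ on the unit circle. The number of unstable eigenvalues is therefore constant along the segment. By the resolvent identity, the unstable spectral projectors
\[
I-\frac1{2\pi\mathrm i}\oint_{|s|=1}(sI-A)^{-1}ds\qquad\text{and}\qquad I-\frac1{2\pi\mathrm i}\oint_{|s|=1}(sI-\widehat A)^{-1}ds
\]
differ by at most $2R^2\varepsilon$. The left unstable subspaces are the ranges of their transposes. Every unit vector in one subspace is thus within $2R^2\varepsilon$ of the other, which gives the stated bound on the orthogonal projectors.
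\end{proof}

\end{document}
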